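# Class Envy-free Matchings with Scarce Items: A Dilogarithm Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sided matching with $n$ agents, divided into $k$ classes, and $m\le n$ items. Utilities are drawn independently from a continuous positive density $f$ on $[0,1]$. When items are scarce, efficiency requires allocating all of them, so some classes may have to accept fewer items than others. We ask when they can do so without envy. Suppose that all classes have size $s$, that $k\to\infty$ and $s/\log k\to\infty$, and that $m/n\to\theta\in(0,1]$. Let $\mathrm{Li}_2$ be the dilogarithm. If $\mathrm{Li}_2(\theta)>f(1)$, a class envy-free and Pareto optimal matching exists with high probability. If $\mathrm{Li}_2(\theta)<f(1)$, then with high probability such a matching exists when $k$ divides $m$ and does not exist otherwise. For uniform utilities the transition is at $\theta\approx0.7615$. If Pareto optimality is relaxed to non-wastefulness, a second transition appears below this threshold, when $m$ is $\Theta(\log k)$ short of a multiple of $k$. We derive these results from theorems for classes of unequal but comparable sizes.

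## 1 Introduction

Public housing and medical supplies are often distributed among people who belong to different ethnic, regional or age groups. Benabbou et al. [3] modeled this as a matching problem in which agents form classes, and a class values a set of items by the best matching between those items and its members. A matching is *class envy-free* if no class would gain by taking the items of another. This is incompatible with efficiency in the worst case, so Yokoyama and Igarashi [23] turned to random utilities. They gave conditions under which a maximum-weight matching, or a round-robin algorithm, is class envy-free with high probability.

Their results require more items than agents, so that everyone can be served. In the motivating applications, however, demand usually exceeds supply, and this creates a new obstacle. An efficient matching must allocate every item. If the number of classes does not divide the number of items, some classes receive fewer items than others. A large class can find a member who values any given item at almost $1$, so the missing item seems certain to cause envy. Can class envy-freeness and efficiency coexist when items are scarce?

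**Our contributions.** We answer this question for many large classes. Utilities are independent with a continuous positive density $f$ on $[0,1]$. Suppose first that there are $k\to\infty$ classes of equal size $s$ with $s/\log k\to\infty$, that $m\le n$, and that $m/n\to\theta\in(0,1]$. Let $\ell=k\lceil m/k\rceil-m$, and let $\mathrm{Li}_2(x)=\sum_{t\ge1}x^t/t^2$. Theorem 13 states that, with high probability, class envy-free matchings exist as follows. Here $K_1,K_2>0$ depend only on $f$ and $\theta$.

| | Pareto optimal | Non-wasteful |
|---|---|---|
| $\mathrm{Li}_2(\theta)>f(1)$ | yes | yes |
| $\mathrm{Li}_2(\theta)<f(1)$ and $\ell=0$ | yes | yes |
| $\mathrm{Li}_2(\theta)<f(1)$ and $1\le\ell\le K_1\log k$ | no | yes |
| $\mathrm{Li}_2(\theta)<f(1)$ and $\ell\ge K_2\log k$ | no | no |

The threshold has a simple explanation. A class values $r\approx\theta s$ items that were chosen for somebody else at about $r-\mathrm{Li}_2(\theta)/f(1)$. This loss stays bounded as $r$ grows. Its own items can be selected from a much larger supply, and they lose almost nothing. The class therefore accepts one item fewer when the loss exceeds $1$. For uniform utilities this happens when $\theta$ is close to $1$, because the limiting cost $\mathrm{Li}_2(1)=\pi^2/6$ of the random assignment problem is greater than $1$.

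This reasoning treats the other bundles as random, whereas a planner may design them to be unattractive. Much of our work goes into measuring this power. Under non-wastefulness, it can hide a further $\Theta(\log k)$ missing items, and no more. Under Pareto optimality, in the setting of the table, it cannot hide even one.

Our general theorems allow class sizes and bundle sizes to differ by constant factors, provided that they are much larger than $\log k$. Each class has an explicit *tolerance* for missing items. For $k$ above a constant, Theorems 6 and 9 show that a class envy-free and non-wasteful matching exists when the total shortfall is within the sum of the rounded tolerances, and fails to exist beyond it. The transition is located up to an arbitrarily small relative change in the tolerances and an additive $\Theta(\log k)$. For Pareto optimality the additive term disappears, provided that a constant fraction of the classes can hold a full bundle and tolerate no missing item. Finally, Theorem 14 gives a sufficient condition for every fixed number $k\ge2$ of large equal classes.

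### 1.1 Related Work

**Class fairness in matching.** The model is from [3]; Hosseini et al. [9] studied an online version. The closest work is that of Yokoyama and Igarashi [23], who introduced the random model and brought random assignment theory to it. Their round-robin theorem assumes $m\ge k\max_p(n_p+2)$, where $n_p$ is the size of class $p$. Their theorem on maximum-weight matchings needs still more items. Envy-free house allocation [7, 13] corresponds to singleton classes and also has $m\ge n$.

**Asymptotic fair division.** Dickerson et al. [6] began the study of envy-freeness under random additive utilities, and Bai and Gölz [2] obtained envy-freeness together with Pareto optimality for asymmetric agents. Manurangsi and Suksompong [12, 13] discovered that divisibility matters in the additive model, and that sufficiently large bundles overcome it. For large classes, we find that the deciding quantity is instead the ratio $m/n$.

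Benadè et al. [4] introduced arbitrary valuations with randomly renamed items. In that model Manurangsi [11] recently showed that a balanced envy-free allocation among $k\ge3$ agents exists with high probability when $k\mid m$ and $m=\omega(k^{360})$; the case $k=2$ is in [4]. Applied to equal classes, these results give the non-wasteful case of $\ell=0$ for such $m$. They are the only earlier existence results we know that reach $m\le n$ in our model. They do not treat $\ell>0$, non-existence for this model, or Pareto optimality.

**Random assignment.** Aldous [1] proved the $\pi^2/6$ limit. We use the exact mean found by Linusson and Wästlund [10] and by Nair, Prabhakar and Sharma [17]. Fluctuations have been studied by Talagrand [18] and, recently, by Wästlund [22] and Mordant [16]. We need an exponential tail estimate that holds uniformly over a family of matrices, and we prove it in Appendix A. Truncating the costs, as we do there, is the idea behind the diluted matching problem [21].

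**Counting Pareto optima.** Random instances are known to have few Pareto optima when the number of objectives is fixed [5, 15]. We need a crude bound for a growing number of objectives. Our argument for it is modeled on Ta-Shma's proof of the isolation lemma [19].

## 2 Model

The set $N$ of $n$ agents is partitioned into classes $N_1,\dots,N_k$, where $k\ge2$ and $n_p=|N_p|$. There is a set $I$ of $m$ items, whose subsets are called *bundles*. Agent $i$ has utility $u_i(j)\in[0,1]$ for item $j$. For a matching $M$ between agents and items, $M(N_p)$ is the bundle matched to class $p$, and $u_p(M)$ is the total utility of that class.

**Definition 1 (Assignment valuation).** For a bundle $B$, the value $v_p(B)$ is the largest total utility of a matching between $N_p$ and $B$.

**Definition 2 (Fairness and efficiency).** A matching $M$ is

- *class envy-free* if $u_p(M)\ge v_p(M(N_q))$ for all $p\ne q$;
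- *non-wasteful* if no class can increase its valuation by adding an item that is either unmatched or of zero marginal value to the class holding it;
- *Pareto optimal* if no matching $M'$ has $u_p(M')\ge u_p(M)$ for all $p$, with at least one strict inequality.

Suppose that $m\le n$ and all utilities are positive. Then a matching is non-wasteful if and only if it matches every item. Indeed, if an item is unmatched, so is some agent, and that agent's class gains from the item. Conversely, every item in a bundle of size at most $n_p$ has positive marginal value to class $p$. In particular, Pareto optimal matchings are non-wasteful.

**Distributions.** The utilities are independent with a fixed density $f$ that is continuous and positive on $[0,1]$. Examples are the uniform and truncated normal distributions. Put $\alpha=\min f$, $\beta=\max f$ and $\lambda=f(1)$. We ignore the null events that a utility is zero or that two matchings have the same total utility.

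The *cost* of an edge is $c_{ij}=1-u_i(j)$. For a nonnegative $a\times b$ matrix $A$, let $\operatorname{opt}(A)$ be the least sum of $\min(a,b)$ entries, no two in the same row or column. Let $A\wedge t$ be the entrywise minimum of $A$ and $t$. Writing $C_p(B)=\operatorname{opt}\big((c_{ij})_{i\in N_p,j\in B}\big)$, we have
$$v_p(B)=\min(n_p,|B|)-C_p(B).\tag{1}$$

We represent $c_{ij}=\varphi(E_{ij})$, where the $E_{ij}$ are independent $\mathrm{Exp}(1)$ variables, $\varphi(x)=G^{-1}(1-e^{-x})$, and $G$ is the distribution function of a cost. The function $\varphi$ is strictly increasing. Since $G(y)\ge\alpha y$ and $G(y)\sim\lambda y$ as $y\to0$,
$$\varphi(x)\le x/\alpha,\qquad \sup_{x\ge0}\big|\varphi(x)\wedge t-(x/\lambda)\wedge t\big|=o(t)\quad\text{as }t\to0.\tag{2}$$

**Scarce instances.** The following quantities describe the most even way to divide $m\le n$ items among the classes.

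**Definition 3.** The *level* $r$ is the least integer with $\sum_p\min(n_p,r)\ge m$. The *quota* of class $p$ is $a_p=\min(n_p,r)$, and the *shortfall* is $\ell=\sum_pa_p-m$. The *tolerance* of class $p$ is
$$\tau_p=\frac1\lambda\,\mathrm{Li}_2\!\left(\frac{\min(n_p,r)}{\max(n_p,r)}\right).$$
For $\varepsilon\in(0,1)$, let $T^-_\varepsilon=\sum_p\lfloor(1-\varepsilon)\tau_p\rfloor$ and $T^+_\varepsilon=\sum_p\lfloor(1+\varepsilon)\tau_p\rfloor$.

Note that $0\le\ell<k$ and $r\le m\le kr$. We consider sequences of instances, and *with high probability* means with probability tending to $1$. Inequalities are asserted for all sufficiently late instances.

**Assumption 1.** We have $m\le n$ and $r/\log k\to\infty$. For a fixed integer $\Delta\ge1$, every class satisfies $r/\Delta\le n_p\le\Delta r$.

The last condition holds if the class sizes are within a constant factor of each other and $m=\Omega(n)$. Assumption 1 gives $\log n=o(r)$ and
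$$\tau_{\min}:=\frac1{\lambda\Delta}\le\tau_p\le\frac{\pi^2}{6\lambda}=:\tau_{\max}.$$
All constants may depend on $f$, $\Delta$ and the accuracy parameter under discussion.

**Known results.** If $E$ is an $a\times b$ matrix of independent $\mathrm{Exp}(1)$ variables and $a\le b$, then [10, 17]
$$\mathbb E[\operatorname{opt}(E)]=\sum_{t=1}^a\frac1t\sum_{j=0}^{t-1}\frac1{b-j}.\tag{3}$$
Harris's inequality [8] states that an increasing event and a decreasing event, defined on independent real variables, are non-positively correlated. McDiarmid's inequality [14] states that if $Y$ is a function of $a$ independent arguments, each of which affects it by at most $t$, then $\Pr[|Y-\mathbb EY|\ge x]\le2e^{-2x^2/(at^2)}$.

**Costs of random bundles.** We prove the next two lemmas in Appendix A. In both, $E$ is an $a\times b$ matrix of independent $\mathrm{Exp}(1)$ variables, $b$ is sufficiently large, and $1\le a\le b$ is arbitrary.

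**Lemma 4 (Truncation).** *For every $\varepsilon>0$ there are $L,\kappa>0$ such that*
$$Z=\max_{0\le A\le E}\big(\operatorname{opt}(A)-\operatorname{opt}(A\wedge L/b)\big)$$
*satisfies $\Pr[Z\ge x]\le e^{-\kappa bx}$ for all $x\ge\varepsilon$. The inequalities between matrices are entrywise.*

**Lemma 5 (Concentration).** *Let $X$ be either $\operatorname{opt}(\varphi(E))$ or $\operatorname{opt}(E)/\lambda$. For every $\varepsilon>0$ there is $\kappa>0$ such that*
$$\Pr\big[|X-\mathrm{Li}_2(a/b)/\lambda|\ge x\big]\le e^{-\kappa bx}\quad\text{for all }x\ge\varepsilon.$$

Thus, for every $\gamma>0$ there is $\kappa>0$ such that, for each class $p$ and each fixed bundle $B$,
$$\Pr[C_p(B)\ge\tau_p+x]\le e^{-\kappa rx}\qquad\text{if }|B|=r\text{ and }x\ge\gamma,\tag{4}$$
$$\Pr[v_p(B)>a_p-\tau_p+\gamma]\le e^{-\kappa r\gamma}\qquad\text{if }|B|\le r.\tag{5}$$
For (5), enlarge $B$ to size $r$ and use (1).

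## 3 Existence

Our first result says that the classes can absorb a shortfall equal to the sum of their rounded tolerances. If only non-wastefulness is required, they can absorb logarithmically more.

**Theorem 6.** *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1)$. There are constants $k_0$ and $K_1>0$ such that the following hold when $k\ge k_0$.*

*(a) If $\ell\le T^-_\varepsilon$, then with high probability there is a class envy-free and Pareto optimal matching.*

*(b) If $\ell\le T^-_\varepsilon+K_1\log k$, then with high probability there is a class envy-free and non-wasteful matching.*

In part (b), the bundle sizes are fixed independently of the utilities, and the matching is then found in polynomial time.

**Algorithmic description.** Both parts use a serial dictatorship in which each class chooses from a single pool of items.

> **Algorithm 1** (serial dictatorship with pools, parameter $\delta$)
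>
> **Input:** A set $Q$ of at least $k-1$ classes, and integers $b_p\in[a_p/2,a_p]$ for $p\in Q$. A bundle $J$ with $|J|=\sum_{p\in Q}b_p$ and $|I\setminus J|\le r$. At most $\sqrt k$ disjoint *pools* in $J$, together containing at least $(1-\delta/2)|J|$ items.
>
> 1. For each $p\in Q$ in turn, select the first pool with the most remaining items. The first $\lfloor(1-\delta)b_p\rfloor$ agents of $N_p$ successively pick their favorite remaining item from that pool.
> 2. Distribute the remaining items of $J$ in index order, so that each $p\in Q$ has a bundle $B_p$ of size $b_p$.
> 3. Match each $B_p$ optimally to $N_p$.

### 3.1 Outline of the Proof

Lemma 7 shows that, under Algorithm 1, a class gets almost full value from its own bundle and loses about $\tau_p$, or more, on every other bundle. Lemma 8 preserves these properties while passing to a Pareto optimal matching, which gives part (a). For part (b), we design the pools so that each of them appeals to only a small part of class 1. That class then values every other bundle at $\Omega(\log k)$ below its quota.

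### 3.2 Serial Dictatorship with Pools

**Lemma 7.** *For every $\gamma>0$ there are $\delta\in(0,1/(8\Delta)]$ and $k_0$ with the following property. Let $k\ge k_0$, and fix an input independently of the utilities of the classes in $Q$. Then no pool is exhausted during Step 1 of Algorithm 1. With probability $1-e^{-\Omega(r)}$, uniformly over inputs, every $p\in Q$ satisfies*

*(i) $C_p(B_p)\le\gamma$, and*

*(ii) $v_p(B)\le a_p-\tau_p+\gamma$ for $B=I\setminus J$ and for each $B=B_q$ with $q\in Q\setminus\{p\}$.*

*Proof.* Take $L$ from Lemma 4 with accuracy $\alpha\gamma/4$. Put
$$\delta=\min\Big(\frac1{8\Delta},\frac{\alpha\gamma}{8L}\Big),\qquad \mu=\frac{\delta\sqrt k}{16\Delta},$$
and choose $k_0$ so that $\mu\ge\max(1,4/(\alpha\gamma))$.

We have $|J|\ge(k-1)r/(2\Delta)\ge kr/(4\Delta)$. Step 1 removes at most $(1-\delta)|J|$ items, so the pools always retain at least $\delta|J|/2$ items. A selected pool therefore has at least $2\mu r$ items. Since a class makes at most $r$ picks, each agent $i$ who picks chooses from a set $S_i$ of at least $\mu r$ items.

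Let $\pi(i)$ be her pick and $x_i=E_{i\pi(i)}$. Define $E'_{ij}=E_{ij}-x_i$ for $j\in S_i\setminus\{\pi(i)\}$ and $E'_{ij}=E_{ij}$ for $j\notin S_i$. Let $E'_{i\pi(i)}$ be a new independent $\mathrm{Exp}(1)$ variable. For the other agents of the classes in $Q$, set $x_i=0$ and $E'_{ij}=E_{ij}$.

Each row is examined at most once, and it influences later picks only through $\pi(i)$. By memorylessness, the entries of $E'$ are independent $\mathrm{Exp}(1)$ variables, and $E'$ is independent of the picks and hence of the bundles. Moreover, the variables $|S_i|x_i$ are independent $\mathrm{Exp}(1)$ variables.

For $i\in N_p$ and $j\notin B_p$ we have $c_{ij}\ge\varphi(E'_{ij})$. Hence (ii) follows from (5) and a union bound over at most $k^2=e^{o(r)}$ pairs.

For (i), let $A$ be the block of $E'$ on $N_p\times B_p$, with the entries $(i,\pi(i))$ replaced by zero. On this block $\alpha c_{ij}\le E_{ij}\le x_i+A_{ij}$, so
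$$\alpha C_p(B_p)\le\sum_{i\in N_p}x_i+\operatorname{opt}(A).$$
With probability $1-e^{-\Omega(r)}$, a sum of at most $r$ independent $\mathrm{Exp}(1)$ variables is at most $2r$. The first term is then at most $2/\mu\le\alpha\gamma/2$. The zeros of $A$ form a matching that covers all but at most $\delta b_p+1$ items of $B_p$. Thus
$$\operatorname{opt}(A\wedge L/n_p)\le(\delta b_p+1)L/n_p\le\alpha\gamma/4.$$
Lemma 4 now gives $\operatorname{opt}(A)\le\alpha\gamma/2$ with probability $1-e^{-\Omega(r)}$. A union bound over $p$ proves (i). ∎

### 3.3 Selecting an Efficient Matching

Fix integers $b_p\le a_p$ with sum $m$, and fix $g\ge0$. Call a matching *$g$-admissible* if each class $p$ receives exactly $b_p$ items, at a total cost of at most $g$. If such a matching exists, let $M^*$ be the one of least total cost. It matches every item, so it is non-wasteful.

**Lemma 8.** *Fix $\gamma>0$. With high probability, either there is no $g$-admissible matching, or $v_p(M^*(N_q))\le a_p-\tau_p+\gamma$ for all $p\ne q$. If $g<1$, then $M^*$ is Pareto optimal whenever it exists.*

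*Proof.* Fix a matching $M$ with bundle sizes $b_1,\dots,b_k$, and condition on the costs of its edges. Raising other costs can only make competing matchings more costly or inadmissible. Hence the event $M^*=M$ is increasing in the other costs.

The event $v_p(M(N_q))>a_p-\tau_p+\gamma$ is decreasing in the costs and involves no edge of $M$. By Harris's inequality and (5), both events occur with probability at most $\Pr[M^*=M]\,e^{-\kappa r\gamma}$. Summing over $M$, $p$ and $q$ gives at most $k^2e^{-\kappa r\gamma}=o(1)$.

Now let $g<1$, and suppose that $M'$ Pareto dominates $M^*$. Then $|M'(N_p)|\ge u_p(M')\ge b_p-g>b_p-1$ for every $p$. Since the $b_p$ sum to $m$, the two matchings have the same bundle sizes. So $M'$ is $g$-admissible and cheaper than $M^*$, a contradiction. ∎

### 3.4 Putting the Pieces Together

Let $\gamma=\min(1/2,\varepsilon\tau_{\min}/2)$, and take $\delta$ from Lemma 7. We will give class $p$ exactly $b_p=a_p-d_p$ items, for suitable integers $d_p\ge0$ with sum $\ell$. In both parts $d_p=O(\log k)$, so $b_p\ge a_p/2$. If $d_p\le(1-\varepsilon)\tau_p$ and class $p$ incurs cost at most $\gamma$, then
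$$u_p(M)\ge a_p-(1-\varepsilon)\tau_p-\gamma\ge a_p-\tau_p+\gamma.\tag{6}$$

*Proof of Theorem 6(a).* Since $\ell\le T^-_\varepsilon$, we can choose $d_p\le\lfloor(1-\varepsilon)\tau_p\rfloor$ for all $p$. Run Algorithm 1 on all classes, with $J=I$ as the only pool. By Lemma 7(i), a $\gamma$-admissible matching exists with high probability. By Lemma 8 and (6), the matching $M^*$ is then class envy-free and Pareto optimal with high probability. ∎

*Proof of Theorem 6(b).* Set
$$H=\Big\lfloor\frac{\log_2k}{16\Delta}\Big\rfloor,\qquad h=\frac{\delta H}{4\beta\Delta},\qquad K_1=\frac{\delta}{512\beta\Delta^3}.$$
Increase $k_0$ so that $H\ge(\log k)/(32\Delta)$ and $K_1\log k\ge2\tau_{\max}+1$. Choose $d_p\le\lfloor(1-\varepsilon)\tau_p\rfloor$ for $p\ne1$, and $d_1\le\tau_{\max}+K_1\log k$. Give class 1 the first $b_1$ items, matched optimally, and let $J$ be the remaining items. By Lemma 5, their cost to class 1 is at most $\tau_{\max}+1$ with high probability. In that case
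$$u_1(M)\ge a_1-d_1-\tau_{\max}-1\ge a_1-2K_1\log k.\tag{7}$$

We now construct the pools. Split $N_1$ as evenly as possible into $8\Delta H$ groups. Since $n_1/H\to\infty$, any $H$ groups together have at most $n_1/(4\Delta)\le a_1/4$ agents. Create one pool for each set of $H$ groups. There are at most $2^{8\Delta H}\le\sqrt k$ pools.

Call an edge between $N_1$ and $J$ *cheap* if its cost is at most $h/r$. If an item has at most $H$ cheap edges, place it in the first pool whose groups contain the endpoints of all these edges. The expected number of cheap edges at an item is at most $n_1\beta h/r\le\delta H/4$. By Markov's inequality, an item is left out of the pools with probability at most $\delta/4$. These events are independent, so with high probability the pools contain at least $(1-\delta/2)|J|$ items.

The pools depend only on the utilities of class 1. Run Algorithm 1 with $Q=\{2,\dots,k\}$. By Lemma 7 and (6), with high probability no class in $Q$ envies another class.

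It remains to consider class 1. Fix $q\in Q$. All but at most $\delta r+1\le a_1/4$ items of $B_q$ lie in a single pool. The cheap edges at items of that pool meet at most $a_1/4$ agents. Hence a matching between $N_1$ and $B_q$ has at most $a_1/2$ cheap edges, and it has at most $a_1$ edges in all. As $h\le r$,
$$v_1(B_q)\le a_1\Big(1-\frac hr\Big)+\frac{a_1}2\cdot\frac hr\le a_1-\frac h{2\Delta}\le a_1-2K_1\log k.$$
By (7), class 1 envies nobody. Every item is matched, so the matching is non-wasteful. ∎

## 4 Non-Existence

We next prove converses to both parts of Theorem 6. Call a class *$\varepsilon$-strict* if $n_p\ge r$ and $(1+\varepsilon)\tau_p<1$.

**Theorem 9.** *Suppose that Assumption 1 holds, and fix $\varepsilon\in(0,1)$. There are constants $k_0$ and $K_2$ such that the following hold.*

*(a) If $\ell\ge T^+_\varepsilon+K_2\log k$, then with high probability no matching is class envy-free and non-wasteful.*

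*(b) If $k\ge k_0$, $\ell>T^+_\varepsilon$, and at least $\varepsilon k$ classes are $\varepsilon$-strict, then with high probability no matching is class envy-free and Pareto optimal.*

**Example 10.** Let utilities be uniform. Suppose that half of the classes have size $s$ and half have size $2s$, with $k\to\infty$, $s/\log k\to\infty$ and $m/(ks)\to0.9$. The tolerances tend to $\mathrm{Li}_2(0.9)\approx1.30$ and $\mathrm{Li}_2(0.45)\approx0.51$. For small $\varepsilon$ we get $T^-_\varepsilon=T^+_\varepsilon=k/2$, and the larger classes are $\varepsilon$-strict. Thus a class envy-free and Pareto optimal matching exists with high probability if $\ell\le k/2$, and with high probability does not exist if $\ell\ge k/2+1$.

### 4.1 Outline of the Proof

A class that accepts too few items must find every full bundle unusually costly. For one class and one bundle this has probability $e^{-\Omega(r)}$, and there are only $k^{O(r)}$ bundles. So only $O(\log k)$ classes can be placated in this way (Lemma 11). To placate even one class, under the hypotheses of (b), we need $\Omega(k)$ unusual bundles, which has probability $e^{-\Omega(kr)}$. There are enough partitions of the items to achieve this, but not enough Pareto optimal ones (Lemma 12).

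Throughout this section, let $t_p=\lfloor(1+\varepsilon)\tau_p\rfloor$ and $\gamma=\min(1,\varepsilon\tau_{\min})$. Take $\kappa$ from (4), and put $\nu=\kappa\gamma$ and $K_2=8/\nu$. For an integer $z\ge1$ we have $t_p+z\ge\tau_p+\gamma z$. Hence every fixed bundle $B$ of size $r$ satisfies
$$\Pr[C_p(B)\ge t_p+z]\le e^{-\nu rz}.\tag{8}$$
The number of bundles of size at most $r$ is at most $(em/r)^r\le(ek)^r\le k^{3r}$.

For a matching $M$, define the *deficit* $d_p=a_p-|M(N_p)|$. If $M$ is non-wasteful, the deficits sum to $\ell$. If $M$ is class envy-free and $B$ consists of $r$ items of a class other than $p$, then $|M(N_p)|\ge u_p(M)\ge v_p(B)=a_p-C_p(B)$. That is,
$$d_p\le C_p(B).\tag{9}$$

### 4.2 Few Classes Exceed Their Tolerance

**Lemma 11.** *With high probability, every class envy-free and non-wasteful matching satisfies $\sum_p(d_p-t_p)^+<K_2\log k$.*

*Proof.* For a bundle $B$ of size $r$, let $X_p(B)=(\lfloor C_p(B)\rfloor-t_p)^+$. For fixed $B$, these variables are independent across classes. By (8),
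$$\mathbb E\big[e^{\nu rX_p(B)/2}\big]\le1+\sum_{z\ge1}e^{-\nu rz/2}\le1+2e^{-\nu r/2}.$$
The product over $p$ is at most $2$, because $r/\log k\to\infty$. Therefore
$$\Pr\Big[\sum_pX_p(B)\ge K_2\log k\Big]\le2k^{-4r}.$$
By a union bound, with high probability $\sum_pX_p(B)<K_2\log k$ for every $B$ of size $r$.

Now consider a class envy-free and non-wasteful matching. By the minimality of $r$, some class $q$ has at least $r$ items. Let $B$ consist of $r$ of them. Then $d_q\le0$, and (9) gives $(d_p-t_p)^+\le X_p(B)$ for $p\ne q$. Summing proves the lemma. ∎

### 4.3 Few Matchings Are Pareto Optimal

Let $\eta=n^{-3}$. Call a matching *regular* if each of its edges has utility at most $1-\eta$. With probability at least $1-\beta nm\eta=1-o(1)$, every matching is regular.

**Lemma 12.** *Restrict the instance to a fixed set of classes and a fixed set of items. The expected number of regular Pareto optimal matchings of the restricted instance is at most $e^{o(kr)}$, uniformly over restrictions.*

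*Proof.* Consider the vectors $y=(y_p)$ with entries in $\{0,\eta,2\eta,\dots,n\}$. Let $\mathcal U_{M,y}$ be the set of utility arrays for which $M$ is the only matching that gives every class $p$ at least $y_p$. For fixed $y$, these sets are disjoint.

Let $\mathcal P_M$ be the set of positive utility arrays for which $M$ is regular and Pareto optimal. For $u\in\mathcal P_M$, obtain $u'$ by adding $\eta$ to the utility of every edge of $M$. Put $y_p=\eta\lfloor u'_p(M)/\eta\rfloor$. We claim that $u'\in\mathcal U_{M,y}$.

Suppose that $u'_p(M')\ge y_p$ for all $p$. Write $M_p$ and $M'_p$ for the edges of the two matchings at class $p$. If $M_p\subseteq M'_p$, then $u_p(M')\ge u_p(M)$, with equality only if $M'_p=M_p$. Otherwise $|M_p\cap M'_p|\le|M_p|-1$, and
$$u_p(M')\ge y_p-\eta(|M_p|-1)>u'_p(M)-\eta|M_p|=u_p(M).$$
So $M'$ Pareto dominates $M$ under $u$ unless $M'=M$. This proves the claim.

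The map $u\mapsto u'$ is a translation in at most $m$ coordinates. Since $f$ is uniformly continuous and positive, $\omega=\max_{0\le x\le1-\eta}f(x)/f(x+\eta)$ tends to $1$. By the claim,
$$\sum_M\Pr[\mathcal P_M]\le\max(1,\omega)^m\sum_y\sum_M\Pr[\mathcal U_{M,y}]\le\max(1,\omega)^m(n^4+1)^k.$$
This is $e^{o(kr)}$, since $m\le kr$ and $\log n=o(r)$. ∎

### 4.4 Putting the Pieces Together

*Proof of Theorem 9.* With high probability, Lemma 11 gives $\ell=\sum_pd_p<T^+_\varepsilon+K_2\log k$ for every class envy-free and non-wasteful matching. This proves (a).

For (b), choose $k_0$ so that $K_2\log k\le\varepsilon k/2$ for $k\ge k_0$. We may assume that the conclusion of Lemma 11 holds and that all matchings are regular. Suppose that $M$ is class envy-free and Pareto optimal. Since $\ell>T^+_\varepsilon$, some class $p$ has $d_p\ge t_p+1$. Its bundle $D$ has fewer than $r$ items.

An $\varepsilon$-strict class $q$ has $a_q=r$ and $t_q=0$. By Lemma 11, at least $\varepsilon k/2$ such classes have at least $r$ items. Delete class $p$ and the items of $D$, and let $M'$ be what remains of $M$. Then:

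1. $M'$ is a regular Pareto optimal matching of the restricted instance.
2. At least $\varepsilon k/2$ bundles of $M'$ have size at least $r$. By (9), the first $r$ items of each form a set $B$ with $C_p(B)\ge t_p+1$.

For a fixed triple $(p,D,M')$, the first property depends only on the utilities of the other classes. The second depends only on those of class $p$. As the sets $B$ are disjoint, (8) bounds its probability by $e^{-\nu\varepsilon kr/2}$. We sum over $M'$ using Lemma 12, and then over $p$ and $D$. The probability that some triple has both properties is at most
$$k\cdot k^{3r}\cdot e^{o(kr)}\cdot e^{-\nu\varepsilon kr/2}\le e^{-\nu\varepsilon kr/4+o(kr)}=o(1).$$
Here we used $k^{4r}\le e^{\nu\varepsilon kr/4}$, which follows from the choice of $k_0$. ∎

## 5 Classes of Equal Size

In this section every class has size $s\to\infty$, and we assume $m\le n$ and $m/n\to\theta\in(0,1]$. Then $a_p=r=\lceil m/k\rceil$ and $\ell=kr-m$. All tolerances are equal, and they tend to $\tau=\mathrm{Li}_2(\theta)/\lambda$.

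**Theorem 13.** *Suppose that $k\to\infty$ and $s/\log k\to\infty$.*

*(a) If $\mathrm{Li}_2(\theta)>\lambda$, or if $k\mid m$, then with high probability there is a class envy-free and Pareto optimal matching.*

*(b) If $\mathrm{Li}_2(\theta)<\lambda$ and $k\nmid m$, then with high probability there is no such matching.*

*(c) If $\mathrm{Li}_2(\theta)<\lambda$, there are $K_1,K_2>0$, depending only on $f$ and $\theta$, with the following property. With high probability, a class envy-free and non-wasteful matching exists if $\ell\le K_1\log k$, and does not exist if $\ell\ge K_2\log k$.*

*Proof.* Assumption 1 holds for any integer $\Delta>1/\theta$. If $\tau>1$, then $T^-_\varepsilon\ge k>\ell$ for small $\varepsilon$. If $k\mid m$, then $\ell=0\le T^-_\varepsilon$. Hence (a) follows from Theorem 6(a). If $\tau<1$, then for small $\varepsilon$ we have $T^-_\varepsilon=T^+_\varepsilon=0$, and all classes are $\varepsilon$-strict. Part (b) now follows from Theorem 9(b), and part (c) from Theorems 6(b) and 9(a). ∎

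For uniform utilities, the threshold is the solution $\theta\approx0.7615$ of $\mathrm{Li}_2(\theta)=1$. If $f(1)>\pi^2/6$, every $\theta\le1$ lies below the threshold.

With few classes, the cost that a class incurs on its own bundle is no longer negligible. Our last result accounts for this cost.

**Theorem 14.** *Fix $k\ge2$. If $k\mid m$ or $(1-1/k)\,\mathrm{Li}_2(\theta)>\lambda$, then with high probability there is a class envy-free and non-wasteful matching. If in addition $\mathrm{Li}_2(\theta)<k\lambda$, as is always the case for uniform utilities, the matching can be taken to be Pareto optimal.*

*Proof.* Fix $b_p\in\{r-1,r\}$ with sum $m$. Put $d=0$ if $k\mid m$, and $d=1$ otherwise. Choose $\gamma>0$ with $d+\tau/k+3\gamma<\tau$, and also with $\tau/k+\gamma<1$ if $\tau<k$. Let $g=\tau/k+\gamma$. In a $g$-admissible matching, each class has utility at least $r-d-g\ge r-\tau_p+\gamma$. By Lemma 8, it suffices to show that such a matching exists with high probability.

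Fix a small $\eta>0$. Take $L$ from Lemma 4 with accuracy $\eta^2$, and let $t=L/(\alpha\eta s)$. Using the splitting device familiar from Walkup's work [20], write
$$E_{ij}=\min\big(E'_{ij}/(1-\eta),\,E''_{ij}/\eta\big),$$
where all $E'_{ij}$ and $E''_{ij}$ are independent $\mathrm{Exp}(1)$ variables.

Let $M_0$ match all items at least total $E'$-cost, ignoring classes. Let $x_i$ be the $E'$-cost of agent $i$'s edge, with $x_i=0$ if she is unmatched, and let $z_i=\varphi(x_i/(1-\eta))\wedge t$. By Lemma 5 and (2), with high probability $\sum_iz_i\le\tau/(1-\eta)+o(1)$.

The pairs $(z_i,\mathbf 1[i\text{ is matched}])$ are exchangeable. Given their multiset, each class is a uniform sample of $s$ pairs without replacement. The two coordinate sums over a class then have variance at most $st^2=O(1/s)$ and at most $s$, respectively. By Chebyshev's inequality, with high probability each class has $m/k+o(s)$ matched agents and
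$$\sum_{i\in N_p}z_i\le\frac{\tau}{(1-\eta)k}+o(1).$$

Move $o(s)$ items, without looking at $E''$, to obtain bundles $B_p$ of sizes $b_p$. Let $A$ be the cost matrix on $N_p\times B_p$. Keeping the surviving edges of $M_0$ and matching the moved items arbitrarily shows that $\operatorname{opt}(A\wedge t)\le\sum_{i\in N_p}z_i+o(s)\,t$. By (2), $\alpha\eta A$ is bounded entrywise by the corresponding block of $E''$, and $E''$ is independent of the bundles. Lemma 4 therefore gives, with high probability,
$$C_p(B_p)\le\operatorname{opt}(A\wedge t)+\frac\eta\alpha\le\frac\tau{(1-\eta)k}+\frac\eta\alpha+o(1).$$
For small $\eta$, this is at most $g$. ∎

## 6 Conclusion

For many large classes, we have shown that the compatibility of class envy-freeness and efficiency under scarcity is governed by the shortfall and by a dilogarithm. Several questions remain open. We have not treated the critical case $\mathrm{Li}_2(\theta)=f(1)$, and we do not know whether $K_1$ and $K_2$ can be replaced by a single sharp constant. For fixed $k$, Theorem 14 is only a sufficient condition. Our Pareto optimal matchings come from a constrained optimization problem, and we give no efficient algorithm for finding them. Finally, it would be interesting to understand classes of size $O(\log k)$, where fluctuations in the cost of a bundle should matter.

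## A Omitted Material From Section 2

*Proof of Lemma 4.* We may assume $a=b$, by appending zero rows to $A$ and independent exponential rows to $E$. Choose $\delta\in(0,1/4)$ so small that $d=\lceil\delta b\rceil$ satisfies $\binom bd\le e^{\varepsilon b/48}$ for large $b$. Then choose $h$ with $\delta^2h\ge\log4$ and $e^{-h/2}\le\varepsilon/48$. Put $L=3h$.

Let $W$ be the maximum, over all $d\times d$ submatrices of $E$, of the smallest entry. Let
$$U=\max_{|S|=b-d}\ \sum_{j=1}^b\Big(\min_{i\in S}E_{ij}-\frac hb\Big)^+,$$
where $S$ ranges over sets of rows. Define $V$ in the same way with rows and columns exchanged. We first show that
$$Z\le U+V+(bW-h)^+.\tag{10}$$

Fix $0\le A\le E$. By linear programming duality, there are reals $x_i,y_j$ such that $y_j-x_i\le A_{ij}$ for all $i,j$, with equality along an optimal assignment. In particular $\operatorname{opt}(A)=\sum_jy_j-\sum_ix_i$, and $x_i\le y_j$ for every assigned pair.

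Let $y^*$ be the $d$-th smallest $y_j$, and let $x^*$ be the $d$-th largest $x_i$. Following the assignment, we find $d$ rows with $x_i\le y^*$ and $d$ columns with $y_j\ge x^*$. All entries of $E$ in the resulting submatrix are at least $x^*-y^*$. Hence $x^*-y^*\le W$.

At least $b-d$ rows have $x_i\le x^*$, and each such row satisfies $y_j-x^*\le E_{ij}$ for all $j$. Likewise, at least $b-d$ columns have $y_j\ge y^*$, and each satisfies $y^*-x_i\le E_{ij}$ for all $i$. Therefore
$$\sum_j\Big(y_j-x^*-\frac hb\Big)^+\le U,\qquad \sum_i\Big(y^*-x_i-\frac hb\Big)^+\le V.$$

Let $\chi$ be the nearest-point map onto the interval $[y^*-h/b,\ y^*+2h/b]$. Then $\chi(y_j)-\chi(x_i)\le A_{ij}\wedge L/b$. By weak duality,
$$\operatorname{opt}(A\wedge L/b)\ge\sum_j\chi(y_j)-\sum_i\chi(x_i)\ge\operatorname{opt}(A)-\sum_j\Big(y_j-y^*-\frac{2h}b\Big)^+-V.$$
Since $x^*-y^*\le W$, the remaining sum is at most $U+(bW-h)^+$. This proves (10).

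Now let $x\ge\varepsilon$. A union bound over submatrices gives
$$\Pr[bW-h\ge x/3]\le4^be^{-d^2(h+x/3)/b}\le e^{-\delta^2bx/3}.$$
For fixed $S$, the minima in the definition of $U$ are independent exponential variables of rate at least $b/2$. Each such variable $\xi$ satisfies $\mathbb E[e^{(b/4)(\xi-h/b)^+}]\le1+e^{-h/2}$. Thus
$$\Pr[U\ge x/3]\le\binom bd\exp\big(be^{-h/2}-bx/12\big)\le e^{-bx/24}.$$
The same bound holds for $V$. Together with (10), these estimates prove the lemma. ∎

*Proof of Lemma 5.* We first estimate (3). The function $\psi(x)=-\log(1-x)/x$ is increasing on $(0,1)$, and $\mathrm{Li}_2(\rho)=\int_0^\rho\psi$. The $t$-th term of (3) is at least $\psi(t/(b+1))/(b+1)$. For $t<b$ it is at most $\psi(t/b)/b$, and every term is at most $(1+\log b)/b$. Comparing sums with integrals gives
$$\mathrm{Li}_2\Big(\frac a{b+1}\Big)\le\mathbb E[\operatorname{opt}(E)]\le\mathrm{Li}_2\Big(\frac ab\Big)+\frac{1+\log b}b.$$
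Hence $\mathbb E[\operatorname{opt}(E)]=\mathrm{Li}_2(a/b)+o(1)$, uniformly in $a\le b$.

Take $L$ and $Z$ from Lemma 4 with accuracy $\alpha\varepsilon/4$. Integrating the tail bound gives $\mathbb E[Z]\le\alpha\varepsilon/4+o(1)$. Put $t=L/(\alpha b)$ and $Y=\operatorname{opt}((E/\lambda)\wedge t)$.

Both $A=\varphi(E)$ and $A=E/\lambda$ satisfy $\alpha A\le E$. For either choice,
$$0\le\operatorname{opt}(A)-\operatorname{opt}(A\wedge t)\le Z/\alpha.$$
By (2), $\operatorname{opt}(A\wedge t)=Y+o(1)$, with a deterministic error bound. Taking expectations for $A=E/\lambda$ gives $|\mathbb EY-\mathrm{Li}_2(a/b)/\lambda|\le\varepsilon/4+o(1)$. Consequently,
$$\big|X-\mathrm{Li}_2(a/b)/\lambda\big|\le|Y-\mathbb EY|+Z/\alpha+\varepsilon/3.$$

A deviation of at least $x\ge\varepsilon$ thus requires $Z\ge\alpha x/3$ or $|Y-\mathbb EY|\ge x/3$. Lemma 4 bounds the probability of the first event by $e^{-\Omega(bx)}$. Changing one row of $E$ changes $Y$ by at most $t$. By McDiarmid's inequality and $x^2\ge\varepsilon x$, the second event has probability at most $2\exp\big(-2\alpha^2\varepsilon bx/(9L^2)\big)$. The lemma follows for a sufficiently small $\kappa>0$. ∎
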